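# A Short Proof of the PAC-Bayes Bound for Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Model merging combines separately fine-tuned networks into one multi-task model. Dalili and Mahdavi (2025) bound the risk of this model by a flatness-aware PAC-Bayes inequality. Their derivation passes through a mixture posterior, a cross-task heterogeneity term and the Gaussian Poincaré inequality. We give a self-contained proof that needs none of these. It consists of (i) a change of measure, (ii) a tangent plane at each fine-tuned model, and (iii) a tangent plane at the merged model. It proves the theorem as stated, for every prior and all Gaussian posteriors, with a smaller right-hand side. Since the stated hypotheses are degenerate for Gaussian posteriors, we also extend the bound to unbounded losses.

## 1 Introduction

Averaging the weights of models fine-tuned from a common checkpoint is a cheap substitute for training on all tasks jointly. The average has not itself been trained on any task, so its risk needs a separate analysis. The main theorem of Dalili and Mahdavi (2025, Theorem 2) provides one in the neural tangent kernel (NTK) regime. It bounds the risk using the training losses of the fine-tuned models, their dispersion, and squared gradient norms that measure flatness.

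That proof uses five lemmas, a proposition and an intermediate theorem. It also imports a bound of Haddouche et al. (2025), which rests on a time-uniform PAC-Bayes inequality and the Poincaré inequality. Two observations remove most of this work.

First, the evaluation risk occurs on both sides of the theorem and cancels. After cancellation, there is no need to evaluate one fine-tuned model on another task.

Second, a convex loss can be replaced by its tangent plane *before* its second moment is taken. The variance of an affine function is explicit, and it involves only the gradient at the posterior mean. Thus no Poincaré inequality is needed, and gradients need not be transferred from a posterior to its mean.

Our contributions are:

- We prove the theorem from first principles (Theorem 1). The entire proof is in Appendices A.1 and A.2.
- We give a supplement, not used in that proof, in which the loss is bounded only at the fine-tuned models (Theorem 2).
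- We shorten the proof of the companion distillation bound (Theorem 3).

## 2 Related Work

**Generalization of merged models.** The closest work is that of Dalili and Mahdavi (2025), whose setting and statement we use. We know of no other proof of their theorem. They already expand the risk around the merged model and apply Cauchy–Schwarz, and our merging step is a one-sided version of that calculation. Li et al. (2026) study merging through algorithmic stability, and Kim et al. (2026) certify merged models in low-shot learning. Both prove different inequalities.

**PAC-Bayes bounds and flatness.** Our change of measure is the standard one, and the factor $1/(1-\eta/2)$ is that of Catoni (2007) and McAllester (2013, Theorem 2). Controlling the lower tail of a nonnegative loss by its second moment is also standard (Rivasplata et al., 2020). Haddouche et al. (2025, Theorem 6) apply the Poincaré inequality to that moment. The form and coefficient of the flatness term in our Lemma 1 are theirs. We reach it by a tangent plane, with the gradient evaluated at the mean.

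**From a posterior to its mean.** Lemire Paquin et al. (2026) describe the usual route through Jensen's inequality, and they control the Jensen gap of smooth losses by Rademacher complexity. Our supplement borrows two older ideas. One is comparison with a Gaussian through a second-order expansion (Kakade and Ng, 2004). The other is to combine Gaussian perturbations with a softened loss to handle heavy tails (Audibert and Catoni, 2009).

## 3 Methodology

We first bound the risk of one fine-tuned model and then pass to the merged model. The two supplements follow. Proofs are collected in Appendix A.

### 3.1 Generalization of the merged model

**Notation and setup.** Task $t\in[T]$ has a distribution $\mathcal D_t$ on examples $z=(x,y)$ and an i.i.d. sample $\mathcal S_t$ of size $n_t$. In the NTK regime the scores are affine in the parameter:
$$f_\theta(x)=f_{\theta_0}(x)+\Phi(x)^\top(\theta-\theta_0),\qquad \Phi(x)\in\mathbb R^{d\times k}.$$
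The loss $\ell(\cdot,y)$ is nonnegative, convex and $\gamma$-smooth on a convex set $\widehat{\mathcal Y}\subseteq\mathbb R^k$. Let $\Theta\subseteq\mathbb R^d$ be the convex set of parameters whose scores all lie in $\widehat{\mathcal Y}$. Write $\ell_z(\theta)=\ell(f_\theta(x),y)$. For $\theta,\mu\in\Theta$, convexity and smoothness give
$$0\le \ell_z(\theta)-\ell_z(\mu)-\langle\nabla\ell_z(\mu),\theta-\mu\rangle\le\frac\gamma2\|\Phi(x)^\top(\theta-\mu)\|^2.\tag{1}$$

**Risks, flatness and kernels.** With $z\sim\mathcal D_t$, put
$$\mathcal L_t(\theta)=\mathbb E_z\,\ell_z(\theta),\qquad \mathcal G_t(\theta)=\mathbb E_z\|\nabla\ell_z(\theta)\|^2,\qquad \mathcal K_t=\mathbb E_z\,\Phi(x)\Phi(x)^\top .$$
A hat denotes the corresponding average over $\mathcal S_t$. For a probability vector $\alpha$, write $\mathcal L_\alpha=\sum_t\alpha_t\mathcal L_t$, and define $\mathcal G_\alpha$ and $\mathcal K_\alpha$ likewise. All maps are measurable, the kernels are finite, and $0\cdot\infty=0$. The norm of a matrix is its operator norm.

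**Posteriors and merging.** The prior $P$ is a distribution on $\Theta$ that does not depend on the samples. A posterior $Q_t$ has support in $\Theta$, mean $\mu_t$ and finite covariance $\Sigma_t$. We write $\widehat{\mathcal L}_t(Q_t)=\mathbb E_{\theta\sim Q_t}\widehat{\mathcal L}_t(\theta)$. For a probability vector $\beta$, set
$$\bar\theta=\sum_t\beta_t\mu_t,\qquad \Delta_t=\mu_t-\bar\theta,\qquad V=\sum_t\beta_t\|\Delta_t\|^2 .$$
Here $\bar\theta$ is the merged model. We omit the index $t$ when discussing one task.

**Lemma 1 (Single-task bound).** *Fix a prior $P$, $\eta\in(0,2)$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every posterior $Q$ with $\ell_z(\mu)\le1$ for $\mathcal D$-almost every $z$ satisfies*
$$\mathcal L(\mu)\le\frac1{1-\eta/2}\left(\widehat{\mathcal L}(Q)+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta)}{\eta n}\right)+\frac{\eta}{2-\eta}\|\Sigma\|\,\mathcal G(\mu).$$

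To state the main theorem, abbreviate
$$B_t(M)=\frac1{1-\eta_t/2}\left(\widehat{\mathcal L}_t(\mu_t)+\frac\gamma2\operatorname{tr}(\Sigma_tM)+\frac{\mathrm{KL}(Q_t\|P)+\log(1/\delta_t)}{\eta_tn_t}\right).$$

**Theorem 1 (Dalili and Mahdavi, 2025, Theorem 2).** *Suppose $\ell$ takes values in $[0,1]$. Fix a prior $P$, probability vectors $\alpha,\beta$, constants $\eta_t\in(0,2)$, and $\delta_t\ge0$ with $\delta=\sum_t\delta_t\le1$. With probability at least $1-\delta$, all Gaussian posteriors $Q_t=\mathcal N(\mu_t,\Sigma_t)$ satisfy*
$$
\begin{aligned}
\mathcal L_\alpha(\bar\theta)\le{}&\sum_t\beta_t\left[B_t(\mathcal K_t)+\frac{\eta_t}{2-\eta_t}\|\Sigma_t\|\Big(\sqrt{\mathcal G_t(\mu_t)}+\gamma\sqrt{\operatorname{tr}(\Sigma_t\mathcal K_t^2)}\Big)^2\right]\\
&+\big[\mathcal L_\alpha(\bar\theta)-\mathcal L_\beta(\bar\theta)\big]+\sqrt{2\big(\mathcal G_\alpha(\bar\theta)+\mathcal G_\beta(\bar\theta)\big)}\,\sqrt V\\
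&+\frac\gamma2\sum_t\beta_t\left[\Delta_t^\top(\mathcal K_\alpha+\mathcal K_\beta)\Delta_t+\operatorname{tr}(\Sigma_t\mathcal K_\alpha)\right].
\end{aligned}\tag{2}
$$

The original statement omits the task index on the distribution in $\mathcal G_t(\mu_t)$; we restore it from the original proof.

We in fact prove
$$\mathcal L_\beta(\bar\theta)\le\sum_t\beta_t\left[B_t(M_t)+\frac{\eta_t}{2-\eta_t}\|\Sigma_t\|\,\mathcal G_t(\mu_t)\right]+\sqrt{\mathcal G_\beta(\bar\theta)\,V}\tag{3}$$
with $M_t=0$. This inequality keeps both roles of flatness. Flatness at $\mu_t$ enters the bound for task $t$, and flatness at $\bar\theta$ controls the cost of merging.

**Remark 1.** A bounded convex function is constant on every affine subspace of its domain. The hypotheses of Theorem 1 therefore make the loss constant on the support of each Gaussian posterior. This degeneracy belongs to the original statement. We use it once, to obtain $\widehat{\mathcal L}_t(Q_t)\le\widehat{\mathcal L}_t(\mu_t)$.

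At the corresponding step, the original proof applies smoothness to the empirical risk. That produces $\widehat{\mathcal K}_t$, whereas the statement has $\mathcal K_t$. The next result covers both versions without degeneracy.

### 3.2 Unbounded losses

Call $Q_t$ *admissible* if $\ell_z(\mu_t)\le1$ for $\mathcal D_t$-almost every $z$. The loss may be unbounded elsewhere. This allows rescaled squared loss or cross-entropy together with full-rank Gaussian posteriors.

**Theorem 2.** *Fix $\alpha,\beta,\eta_t,\delta_t$ as in Theorem 1, but assume no upper bound on $\ell$.*

*(i) For any prior, with probability at least $1-\delta$, inequality (3) holds with $M_t=\widehat{\mathcal K}_t$ for all admissible posteriors, Gaussian or not.*

*(ii) Let $\widehat{\mathcal Y}=\mathbb R^k$, $\gamma>0$, and $P=\mathcal N(\mu_P,\Sigma_P)$ with $\Sigma_P\succ0$. With probability at least $1-\delta$, inequality (3) holds with $M_t=\mathcal K_t$ for all admissible Gaussian posteriors. Hence so does (2).*

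Part (i) changes one line in the proof of Theorem 1. Part (ii) needs an additional argument. It recovers (2), with the same constants, for the Gaussian priors with which Dalili and Mahdavi set up their analysis.

### 3.3 The distillation bound

On a finite label set, let $y_t(\cdot|x)$, $p_t(\cdot|x)$ and $q(\cdot|x)$ be the true, teacher and student distributions. Let $h(x)$ maximize $q(\cdot|x)$. Expectations in this subsection are over $t\sim\alpha$ and then $x\sim\mathcal D_t$.

**Theorem 3.** *The student's excess classification risk satisfies*
$$\mathbb E\Big[\max_c y_t(c|x)-y_t(h(x)|x)\Big]\le\sqrt{2\,\mathbb E\,\mathrm{KL}(p_t\|q)}+\sqrt{2\,\mathbb E\,\mathrm{KL}(y_t\|p_t)}.$$

This is Theorem 3 of Dalili and Mahdavi (2025) with the Bayes risk explicitly subtracted. They take that risk to be zero, which is the case of deterministic labels.

## 4 Conclusion

The PAC-Bayes bound for merged models follows from a change of measure and elementary convexity. Each of its two flatness terms comes from a tangent plane. The terms involving $\mathcal K_t^2$, $\mathcal K_\alpha$, $\mathcal K_\beta$ and $\mathcal G_\alpha$ can be deleted.

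**Limitations and future work.** Like the original, our bounds concern the linearized network and contain population quantities. We do not know whether Theorem 2(ii), which goes beyond the original statement, holds for non-Gaussian priors.

## Appendix A: Lemmas and Theorems

### A.1 Proof of Lemma 1

*Change of measure.* Let $z_1,\dots,z_n$ be the sample. Define the following functions of $\theta$:
$$\phi_z=e^{-\eta\ell_z},\qquad m=\mathbb E_z\phi_z,\qquad W=e^{n(1-m)}\prod_{i=1}^n\phi_{z_i}.$$
Independence gives $\mathbb E_{\mathcal S}W=(me^{1-m})^n\le1$. By Tonelli's theorem and Markov's inequality, $\mathbb E_PW\le1/\delta$ with probability at least $1-\delta$. This event does not depend on $Q$.

Work on this event, and assume $\mathrm{KL}(Q\|P)<\infty$, since otherwise there is nothing to prove. With $\rho=dQ/dP$, Jensen's inequality gives $\mathbb E_Q\log(W/\rho)\le\log\mathbb E_PW\le\log(1/\delta)$. Each $\log\phi_{z_i}$ is $Q$-integrable by (1), so this reads
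$$1-\mathbb E_z\mathbb E_Q\phi_z\le-\frac1n\sum_{i=1}^n\mathbb E_Q\log\phi_{z_i}+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta)}n.\tag{4}$$
The first term on the right equals $\eta\widehat{\mathcal L}(Q)$.

*Tangent plane at $\mu$.* For every real $r$,
$$\min\{1,e^{-r}\}\le1-r+r^2/2.\tag{5}$$
This follows from Taylor's theorem for $r\ge0$ and is immediate for $r<0$.

Put $u=\ell_z(\mu)+\langle\nabla\ell_z(\mu),\theta-\mu\rangle$. Since $\ell_z(\theta)\ge\max\{0,u\}$, inequality (5) gives $\phi_z\le1-\eta u+\eta^2u^2/2$. For almost every $z$,
$$\mathbb E_Qu=\ell_z(\mu),\qquad \mathbb E_Qu^2=\ell_z(\mu)^2+\nabla\ell_z(\mu)^\top\Sigma\,\nabla\ell_z(\mu)\le\ell_z(\mu)+\|\Sigma\|\,\|\nabla\ell_z(\mu)\|^2.$$
The left side of (4) is therefore at least
$$\eta(1-\eta/2)\,\mathcal L(\mu)-\frac{\eta^2}2\|\Sigma\|\,\mathcal G(\mu).$$
Rearrange and divide by $\eta(1-\eta/2)$. ∎

### A.2 Proof of Theorem 1

*Tangent plane at $\bar\theta$.* Convexity gives $\ell_z(\bar\theta)\le\ell_z(\mu_t)+\|\nabla\ell_z(\bar\theta)\|\,\|\Delta_t\|$. Average over $t\sim\beta$ and $z\sim\mathcal D_t$, and apply Cauchy–Schwarz:
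$$\mathcal L_\beta(\bar\theta)\le\sum_t\beta_t\mathcal L_t(\mu_t)+\sqrt{\mathcal G_\beta(\bar\theta)\,V}.\tag{6}$$

*The empirical term.* The support of the Gaussian $Q_t$ is an affine subspace through $\mu_t$. For $\theta$ in this support and $R\ge1$, convexity and $0\le\ell\le1$ give
$$\ell_z(\theta)\le\Big(1-\frac1R\Big)\ell_z(\mu_t)+\frac1R\,\ell_z\big(\mu_t+R(\theta-\mu_t)\big)\le\ell_z(\mu_t)+\frac1R.$$
Letting $R\to\infty$ and averaging, we get
$$\widehat{\mathcal L}_t(Q_t)\le\widehat{\mathcal L}_t(\mu_t).\tag{7}$$

*Conclusion.* By a union bound, Lemma 1 holds for all tasks, with parameters $\eta_t,\delta_t$, with probability at least $1-\delta$. (For $\delta_t=0$ its right side is infinite.) Inserting it into (6) and using (7) gives (3) with $M_t=0$.

Now add $\mathcal L_\alpha(\bar\theta)-\mathcal L_\beta(\bar\theta)$ to both sides. All kernels and covariances are positive semidefinite, so every further quantity in (2) is nonnegative and only enlarges the right side. ∎

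### A.3 Proof of Theorem 2

**(i)** Averaging (1) over $Q_t$ and $\mathcal S_t$ gives
$$\widehat{\mathcal L}_t(Q_t)\le\widehat{\mathcal L}_t(\mu_t)+\frac\gamma2\operatorname{tr}(\Sigma_t\widehat{\mathcal K}_t).$$
Use this in place of (7) in A.2.

**(ii)** By (6) and a union bound, it suffices to treat one task. We show that, with probability at least $1-\delta$, every admissible $Q=\mathcal N(\mu,\Sigma)$ satisfies
$$\mathcal L(\mu)\le B(\mathcal K)+\frac\eta{2-\eta}\|\Sigma\|\,\mathcal G(\mu).\tag{8}$$
We may assume $\Sigma\succ0$, since otherwise the KL term is infinite. Write $\Phi=\Phi(x)$ and define
$$A=\Sigma_P^{-1}+n\eta\gamma\mathcal K,\qquad w=w_z=1+\frac{\eta\gamma}2\operatorname{tr}(\Phi^\top A^{-1}\Phi),\qquad \phi_z=w\,e^{-\eta\ell_z/w}.$$
This $\phi_z$ is positive and does not depend on the sample. Its mean over $z$ is at most $\mathbb E_zw<\infty$, and its logarithm is integrable under every posterior. The derivation of (4) therefore applies unchanged.

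We apply (4) to $\bar Q=\mathcal N(\mu,A^{-1})$. For each $z$, put
$$a=\eta\ell_z(\mu),\qquad g=\nabla\ell_z(\mu),\qquad s=\frac{\eta^2}2g^\top A^{-1}g,\qquad b=a-\frac sw.$$

*The sample side.* By (1), $\eta\,\mathbb E_{\bar Q}\ell_z\le a+w-1$. Since $\log w\ge1-1/w$,
$$-\mathbb E_{\bar Q}\log\phi_z\le\frac{a+w-1}w-\log w\le\frac aw\le a.\tag{9}$$

*The population side.* A gradient step of size $1/\gamma$ in score space lowers the loss by at least $\|\nabla_{\hat y}\ell\|^2/(2\gamma)$. Nonnegativity thus gives the standard estimate $\|\nabla_{\hat y}\ell\|^2\le2\gamma\ell$. Consequently
$$gg^\top\preceq2\gamma\,\ell_z(\mu)\,\Phi\Phi^\top,\qquad s\le2a(w-1).\tag{10}$$
The second inequality implies $2a-s/w\ge2a/w$ and $2s\le aw^2$. For almost every $z$ we have $a\le\eta$, and hence
$$b^2=a^2-\frac sw\Big(2a-\frac sw\Big)\le a\Big(a-\frac{2s}{w^2}\Big)\le\eta\Big(a-\frac{2s}{w^2}\Big).$$
The tangent plane at $\mu$ and the Gaussian moment generating function give $\mathbb E_{\bar Q}\phi_z\le we^{-b/w}$. Also $\phi_z\le w$. By (5) and $w\ge1$,
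$$\mathbb E_{\bar Q}\phi_z\le w-b+\frac{b^2}2\le w-\Big(1-\frac\eta2\Big)a+\frac{w-\eta}{w^2}\,s\le w-\Big(1-\frac\eta2\Big)a+\frac s{1+\eta}.\tag{11}$$
The last step uses $(w-\eta)/w^2\le1/(w+\eta)$.

*Changing the covariance.* Set $H=n\eta^2\,\mathbb E_z[gg^\top]$. For $C\succ0$, let
$$F(C)=\mathrm{KL}\big(\mathcal N(\mu,C)\,\|\,P\big)+\frac{n\eta\gamma}2\operatorname{tr}(C\mathcal K)=c(\mu)+\frac12\big(\operatorname{tr}(AC)-\log\det C\big),$$
where $c(\mu)$ does not depend on $C$. Substituting (9) and (11) into (4) yields
$$n\eta\Big(1-\frac\eta2\Big)\mathcal L(\mu)\le n\eta\widehat{\mathcal L}(\mu)+\log\frac1\delta+F(A^{-1})+\frac{\operatorname{tr}(A^{-1}H)}{2(1+\eta)}.\tag{12}$$
By (10) and admissibility, $0\preceq H\preceq2\eta A$. So the eigenvalues of $A^{-1}H$ lie in $[0,2\eta]$, where $\log(1+r)\ge2r/(2+r)\ge r/(1+\eta)$. Therefore
$$F(A^{-1})+\frac{\operatorname{tr}(A^{-1}H)}{2(1+\eta)}\le c(\mu)+\frac12\big(d+\log\det(A+H)\big)\le F(\Sigma)+\frac12\operatorname{tr}(H\Sigma).$$
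The second inequality is $1+\log r\le r$, summed over the positive eigenvalues of $(A+H)\Sigma$.

Finally, $\operatorname{tr}(H\Sigma)\le n\eta^2\|\Sigma\|\,\mathcal G(\mu)$. Insert these bounds into (12) and divide by $n\eta(1-\eta/2)$ to obtain (8), and hence (3). All risks at $\bar\theta$ are finite by (1) and (10), so (2) follows as in A.2. ∎

### A.4 Proof of Theorem 3

Fix $t$ and $x$, suppress $x$, and let $c$ maximize $y_t$. Since $q(h)\ge q(c)$,
$$y_t(c)-y_t(h)\le(y_t-q)(c)-(y_t-q)(h)\le\|y_t-q\|_1\le\|p_t-q\|_1+\|y_t-p_t\|_1.$$
Pinsker's inequality states that $\|u-v\|_1\le\sqrt{2\,\mathrm{KL}(u\|v)}$ for probability vectors $u,v$. Apply it to both terms, take expectations, and use the concavity of the square root. ∎
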